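Claude

*Autonomous unpublished manuscript*

# AN INDEX THEOREM FOR THE PEAK SIZE OF A BRANCHING BANDIT

**Abstract**

We consider the problem of playing the arms of a branching bandit so that their total size does not overflow a buffer. For subcritical bandits with bounded offspring, we prove that a single priority rule minimizes the overflow probability to within a constant factor, among all policies and for all buffer sizes at once. The rule is found by state elimination, which also gives the exact order of the optimal probability. For arbitrary offspring distributions, a priority rule attains the optimal rate of exponential decay.

## I. INTRODUCTION

Priority rules are known to solve many single-server problems in which rewards or costs are added up over time. Gittins and Jones [GiJ74] established this for the multi-armed bandit, Klimov [Kli74] for a queue with feedback and linear holding costs, and Weiss [Wei88] for branching bandits. Tsitsiklis [Tsi94] obtained the index theorem by repeatedly giving top priority to one state and eliminating it, and observed that the argument applies to branching bandits. There are also index theorems for multiplicative rewards, due to Nash [Nas80], Crosbie and Glazebrook [CrG00], and Denardo et al. [DPR07].

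Much less is known when what matters is the largest backlog that the server ever holds. Brázdil et al. [BEKL12] studied this criterion for tasks that generate other tasks at random. They gave exponential upper and lower bounds on the overflow probability and showed that these match for a family of two-type systems. They left the computation and analysis of optimal online schedulers as an open problem. In queueing theory, optimal large deviations exponents have been obtained for several models without branching, by policies that depend on the current delays or queue lengths [StR01, SdV09, VeL13], and have been characterized through differential games [ADS03]. For a multiclass queue without feedback and an exponential terminal cost, a priority rule is known to be optimal on the logarithmic scale when the cost coefficients are large [AGS14, AtM16].

We prove an index theorem for the overflow criterion. One fixed priority rule competes, up to a constant factor, with policies that know the buffer size and the entire history. Moreover, its peak size is stochastically smallest up to an additive constant. This answers the question of [BEKL12] for all subcritical systems. An example shows that the constant factor cannot be removed, and that Klimov's rule can be worse by an exponential factor.

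We use the elimination procedure of [Tsi94], with the decrease in the size of the population in the role of elapsed time. This solves an auxiliary problem with exponential costs, which is a variant of the multiplicative problems mentioned above. The main difficulty is to pass from that problem to a lower bound on the overflow probability. A Tauberian theorem does not suffice, because the competing policy changes with the buffer size. We instead build a submartingale with one term for each order of magnitude among the indices. Its first term is of the product form used in [BEKL12].

Section II describes the model and states the main result. Section III develops the index algorithm and treats arbitrary offspring distributions. Section IV proves the main result, and Section V gives examples and an application to queues.

## II. THE BRANCHING BANDIT MODEL

There is a finite set $\mathcal X$ of $N$ types. An arm of type $x$ has a positive integer size $w_x$. A *population* is a vector $q\in\mathbb Z_+^{\mathcal X}$ that counts the arms of each type, and its size is $|q|=\sum_x w_xq_x$. When an arm of type $x$ is played, it is replaced by a random population $\xi(x)$, its *offspring*. The distribution of $\xi(x)$ depends only on $x$, and different plays are independent.

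We start from a fixed population $q_0\ne0$ and play one arm at a time until none is left. A *policy* chooses the next arm on the basis of the past, possibly with randomization. Let $Q_t$ be the population after $t$ plays and let $\tau$ be the total number of plays. We set $Q_t=0$ for $t\ge\tau$.

One may draw the family trees of the initial arms in advance and reveal them as arms are played. We assume throughout that these trees have finite expected numbers of nodes, so that the bandit is *subcritical*. Every policy then plays all of the nodes, and $\tau$ does not depend on the policy. We also assume that each type occurs in these trees with positive probability, since other types can be discarded.

The *peak size* is $M=\max_t|Q_t|$. For an integer buffer size $B\geq 0$, let

$$V_\pi(B)=P_\pi(M>B),\qquad V(B)=\inf_\pi V_\pi(B).$$

The infimum is taken separately for each $B$. A *priority rule* is specified by numbering the types $1,\dots,N$; it always plays an arm of the lowest-numbered type present.

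**Theorem 2.1:** Suppose that the offspring are bounded. There exist a priority rule $\pi^*$ and constants $C$ and $D$ such that, for every $B\ge0$,

$$V_{\pi^*}(B)\le C\,V(B)\qquad\text{and}\qquad V_{\pi^*}(B+D)\le V(B).\tag{2.1}$$

Either $V(B)=0$ for all large $B$, or there exist $\rho>1$ and a rational $\alpha\ge1$ such that

$$C^{-1}B^{\alpha-1}\rho^{-B}\le V(B)\le V_{\pi^*}(B)\le C\,B^{\alpha-1}\rho^{-B},\qquad B\ge1.\tag{2.2}$$

The second inequality in (2.1) says that $M-D$ under $\pi^*$ is stochastically smaller than $M$ under any policy.

The algorithm of the next section, which has a parameter $s>1$, identifies $\pi^*$, $\rho$ and $\alpha$. The number $\rho$ is the value of $s$ at which the algorithm begins to fail. The rule $\pi^*$ is its output just below $\rho$, and the last index grows like $(\rho-s)^{-\alpha}$.

## III. THE INDEX ALGORITHM

In this section the offspring need not be bounded. For $s>1$, consider the cost

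$$J_\pi(s)=E_\pi\Big[\sum_{t=0}^{\tau-1}s^{|Q_t|}\Big].$$

For a positive vector $u$, write

$$u^q=\prod_xu_x^{q_x},\qquad f_x(u)=E[u^{\xi(x)}],\qquad \delta_x(u)=f_x(u)/u_x .$$

A play of type $x$ multiplies $u^{Q_t}$ by a random factor with mean $\delta_x(u)$. Let $z_x=s^{w_x}$, so that $z^q=s^{|q|}$. Inequalities between vectors are componentwise.

Suppose that the first $k$ types have been numbered. A *$k$-clearing* plays arms of these types, in priority order, until none is left. Let $h^k_x=h^k_x(s)$ be the mean of $z^Y$, where $Y$ is the population left by a $k$-clearing of one arm of type $x$. By independence, the corresponding mean for an initial population $q$ is $(h^k)^q$. We have $h^0=z$, $h^N=\mathbf 1$, $h^k\ge\mathbf 1$, and

$$h^k_x=f_x(h^k)\quad(x\le k),\qquad h^k_x=z_x\quad(x>k).\tag{3.1}$$

In fact $h^k$ is the least nonnegative solution of (3.1). To see this, iterate the first $k$ equations from zero: the iterates are the same expectations restricted to clearings of bounded depth. Since every type can occur,

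$$(h^k)^{q_0}>1,\qquad k<N.\tag{3.2}$$

Following [Tsi94], we regard a play of a type $x>k$, together with the $k$-clearing of its offspring, as one *composite play*. Define recursively

$$c_k(x)=1+\sum_{j=1}^k\gamma_j\big[\delta_x(h^{j-1})-\delta_x(h^j)\big]\quad(x>k),\qquad \gamma_k=\frac{c_{k-1}(k)}{1-\delta_k(h^{k-1})}.\tag{3.3}$$

**Lemma 3.1:** Suppose that $f_x(z)<\infty$ for all $x$, and that $\delta_j(h^{j-1})<1$ for $j=1,\dots,k$. Then $h^0\ge h^1\ge\dots\ge h^k$, and the expected cost of a $k$-clearing of $q$ is

$$U_k(q)=\sum_{j=1}^k\gamma_j\big[(h^{j-1})^q-(h^j)^q\big].$$

In particular, $c_k(x)\ge1$ for $x>k$.

**Proof:** Assume the result for $k-1$, and let $\delta=\delta_k(h^{k-1})$. From a population $q$ without types below $k$, a composite play of type $k$ has expected cost

$$z^q\big(1+E[U_{k-1}(\xi(k))]/z_k\big)=z^qc_{k-1}(k).$$

It multiplies $z^q$ by a factor with mean $\delta$.

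A $k$-clearing of an arbitrary $q$ consists of a $(k-1)$-clearing, which leaves a population $Y_0$, followed by a finite number $\nu$ of these composite plays, which leave $Y_1,\dots,Y_\nu$. We have

$$E[z^{Y_{i\wedge\nu}}]=(h^{k-1})^q-(1-\delta)\sum_{l<i}E[z^{Y_l};\,\nu>l].$$

Also, $E[z^{Y_i};\,\nu>i]\le\delta^i(h^{k-1})^q\to0$. Letting $i\to\infty$ gives

$$(1-\delta)\sum_{l\ge0}E[z^{Y_l};\,\nu>l]=(h^{k-1})^q-(h^k)^q .$$

Thus $h^k\le h^{k-1}$, and the composite plays have total expected cost $\gamma_k[(h^{k-1})^q-(h^k)^q]$. **q.e.d.**

**Index Algorithm:** If some $f_x(z)$ is infinite, the algorithm *fails*. Otherwise, do the following for $k=1,\dots,N$.

a) If every type $x$ that is still unnumbered has $\delta_x(h^{k-1})\ge1$, the algorithm fails.

b) Otherwise, among the unnumbered types with $\delta_x(h^{k-1})<1$, choose one that minimizes $c_{k-1}(x)/(1-\delta_x(h^{k-1}))$. Give it the number $k$ and the *index* $\gamma_k$.

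When the algorithm succeeds, the choice in (b) gives

$$c_{k-1}(x)-\gamma_k\big(1-\delta_x(h^{k-1})\big)\ge0,\qquad x\ge k.\tag{3.4}$$

For $x>k$, the left side equals $c_k(x)-\gamma_k(1-\delta_x(h^k))$, by (3.3). Taking $x=k+1$ shows that $1\le\gamma_1\le\dots\le\gamma_N$.

The next result is related to the index theorems in [Nas80, CrG00, DPR07], and the form of the optimal cost goes back to Whittle [Whi80]. We give a proof because our costs are undiscounted and unbounded, and because we need to know when they are infinite.

**Theorem 3.1:** If the algorithm succeeds, the priority rule that it produces minimizes $J_\pi(s)$, and its cost is $U_N(q_0)\le\gamma_Ns^{|q_0|}$. If the algorithm fails, then $J_\pi(s)=\infty$ for every $\pi$.

**Proof:** Suppose that it succeeds. With $\gamma_0=0$, we have

$$U_N(q)=\sum_{j=1}^N(\gamma_j-\gamma_{j-1})(h^{j-1})^q-\gamma_N\le\gamma_N(z^q-1).$$

Let $q'$ be the result of playing type $x$ in the population $q$. Since $\delta_x(h^{j-1})=1$ for $j>x$,

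$$z^q+E[U_N(q')]-U_N(q)=z^q+\sum_{j=1}^x(\gamma_j-\gamma_{j-1})\big(\delta_x(h^{j-1})-1\big)(h^{j-1})^q .$$

The right side is a linear combination of the nonincreasing positive sequence $z^q,(h^0)^q,\dots,(h^{x-1})^q$. The partial sums of its coefficients are $1$ and the left sides of (3.4) for $k=1,\dots,x$. Summation by parts shows that it is nonnegative.

Hence, under any policy,

$$U_N(q_0)\le J_\pi(s)+\gamma_NE_\pi[z^{Q_t};\,t<\tau].$$

If $J_\pi(s)$ is finite, the last term tends to zero. By Lemma 3.1, the priority rule attains the resulting bound.

Now suppose that the algorithm fails. If some $f_x(z)$ is infinite, so is the cost, because type $x$ is played with positive probability. If the failure occurs at step $k$, then $u=h^{k-1}$ satisfies

$$\mathbf 1\le u\le z,\qquad u^{q_0}>1,\qquad\delta_x(u)\ge1\ \text{ for all }x.\tag{3.5}$$

Thus $E_\pi[u^{Q_t}]\ge u^{q_0}$. It follows that $E_\pi[z^{Q_t};\,t<\tau]\ge u^{q_0}-1>0$ for every $t$, and the cost is infinite. **Q.E.D.**

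Let $\rho\in[1,\infty]$ be the supremum of the values of $s$ at which the algorithm succeeds, with $\rho=1$ if there are none. Costs increase with $s$, so the algorithm succeeds for $1<s<\rho$ and fails for $s>\rho$.

**Theorem 3.2:** For arbitrary offspring distributions, there is a priority rule $\pi$ such that

$$\limsup_{B\to\infty}V_\pi(B)^{1/B}=\limsup_{B\to\infty}V(B)^{1/B}=1/\rho .$$

**Proof:** If $\rho>1$, one of the finitely many priority rules has finite cost along a sequence $s\uparrow\rho$. Since $V_\pi(B)\le s^{-B}J_\pi(s)$, this rule satisfies $\limsup V_\pi(B)^{1/B}\le1/\rho$. The same bound is trivial if $\rho=1$.

For the lower bound, let $\rho<s<s'$. If $f_x(z)=\infty$ for some $x$, then $\limsup P(|\xi(x)|>B)^{1/B}\ge1/s$. The same holds for $V(B)$, which is at least $P(|\xi(x)|>B)$ times the probability that type $x$ occurs.

Otherwise, take $u$ as in (3.5), and raise its components to the power $\log s'/\log s>1$ to obtain a vector $v$. By Jensen's inequality, each factor $Y_x=v^{\xi(x)}/v_x$ either is identically $1$ or has mean greater than $1$. We can therefore choose $L\ge1$ with $E[\min(Y_x,L)]\ge1$ for all $x$.

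Let $Z_t$ be $v^{q_0}$ times the product of these truncated factors over the first $t$ plays. Under any policy, $Z_t$ is a submartingale and $Z_t\le v^{Q_t}\le (s')^{|Q_t|}$. For $B\ge|q_0|$, stop it when the population is empty or its size exceeds $B$. The stopped process is bounded by $L(s')^B$, and so

$$1<v^{q_0}\le1+L(s')^BV(B).$$

Letting $s'\downarrow\rho$ completes the proof. **Q.E.D.**

## IV. PROOF OF THE MAIN RESULT

We now assume bounded offspring. The expected number of remaining plays is a linear function of $Q_t$, with bounded increments and drift $-1$ before time $\tau$. By Azuma's inequality, $\tau$ has an exponential tail. Since $|Q_t|$ grows at most linearly, the cost is finite for $s$ close to $1$, and so $\rho>1$.

We use the following standard facts; see [BCR98] for (i) and (ii), and [FlS09, Section VII.7] for (iii).

(i) A set defined by a first-order formula in real polynomial inequalities is semialgebraic. A semialgebraic subset of the line is a finite union of points and intervals.

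(ii) A semialgebraic function $g$ of one variable satisfies a nontrivial polynomial equation $P(s,g(s))=0$. As $s$ increases to a finite $\rho$, it is either eventually zero or asymptotic to a nonzero multiple of a rational power of $\rho-s$. At infinity, it grows at most polynomially.

(iii) Suppose that a function holomorphic in a disc satisfies such an equation. Then it extends holomorphically across all but finitely many boundary points. Near an exceptional point $\zeta$, it is a convergent series in powers of $(\zeta-s)^{1/n}$, for some $n$, with finitely many negative powers.

The $f_x$ are polynomials and $h^k$ is the least nonnegative solution of (3.1). All quantities in the algorithm are therefore semialgebraic in $s$. By (i), a single numbering is a valid output for every $s$ in some interval $(s_0,\rho)$. We fix this numbering and let $\pi^*$ be its priority rule. This selection is analogous to that of a Blackwell optimal policy [Bla62]. Write

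$$J(s)=J_{\pi^*}(s)=\sum_{b\ge1}a_bs^b,$$

where $a_b$ is the expected number of plays that $\pi^*$ makes from populations of size $b$. Clearly $V_{\pi^*}(B)\le\sum_{b>B}a_b$. We will prove the first part of (2.1) in the stronger form

$$\sum_{b>B}a_b\le C\,V(B).\tag{4.1}$$

Suppose first that $\rho=\infty$. Then $J$ has nonnegative coefficients and polynomial growth, so it is a polynomial. The left side of (4.1) vanishes for all but finitely many $B$, and it suffices to show that it vanishes whenever $V(B)=0$. For fixed $B$, the infimum defining $V(B)$ is attained, since this is a finite Markov decision problem that terminates under every policy. If $V(B)=0$, some policy therefore has cost at most $s^BE[\tau]$. By Theorem 3.1, $J$ has degree at most $B$. This proves (4.1), and we can take $D$ to be the degree of $J$.

From now on $\rho<\infty$ and $s=\rho-\epsilon$. Estimates are asserted for all sufficiently small $\epsilon>0$. The letter $C$ denotes a positive constant that depends only on the model and may change from line to line.

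By (ii), $\gamma_k$ is of exact order $\epsilon^{-\alpha_k}$, for rational numbers $0\le\alpha_1\le\dots\le\alpha_N$. Set $\alpha_0=0$ and $\alpha=\alpha_N$. Let $k_1<\dots<k_m$ be the values of $k$ for which $\alpha_k>\alpha_{k-1}$. For each *level* $r=1,\dots,m$, define

$$K_r=\gamma_{k_r},\qquad u_r=h^{k_r-1}(s),\qquad v_r=h^{k_r-1}(\rho).$$

By monotone convergence, $u_r\uparrow v_r$ as $\epsilon\downarrow0$. Both vectors are nonincreasing in $r$, and their components satisfy $u_{r,x}\le s^{w_x}$ and $v_{r,x}\le\rho^{w_x}$. Also, $K_j/K_r\to0$ for $j<r$.

For $x>k$, the function $g(s)=\delta_x(h^k(s))$ equals $E[s^\Delta]$, where $\Delta$ is the change of size in a composite play. It equals $1$ at $s=1$, and it is strictly convex in $\log s$ unless $\Delta\equiv0$. Consequently,

$$\text{if }g(\rho)=1,\text{ then either }g\equiv1\text{ or }1-g(s)\ge\epsilon/C.\tag{4.2}$$

**Lemma 4.1:** We have $m\ge1$ and $\alpha_{k_1}=1$.

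**Proof:** If $\alpha_j=0$, then $1-\delta_j(h^{j-1})\ge1/\gamma_j$ stays bounded away from zero, so $\delta_j(h^{j-1}(\rho))<1$. If $h^{j-1}$ is finite somewhat beyond $\rho$, this inequality persists beyond $\rho$ by continuity, and Lemma 3.1 shows that $h^j$ is finite there too. By induction, this applies to every $j$ with $\alpha_j=0$. If $m=0$, Lemma 3.1 would give a finite cost for some $s>\rho$, which is impossible.

Let $k=k_1$. By the preceding argument, $g(s)=\delta_k(h^{k-1}(s))$ is analytic at $\rho$. In addition, $1\le c_{k-1}(k)\le C$. Since $\gamma_k\to\infty$, we have $g(\rho)=1$. Analyticity and (4.2) show that $1-g(s)$ is of exact order $\epsilon$. **q.e.d.**

**Lemma 4.2:** We have $a_b\le Cb^{\alpha-1}\rho^{-b}$.

**Proof:** By (ii) and the identity theorem, $J$ satisfies a polynomial equation in the complex disc $|s|<\rho$. In that disc,

$$|J(s)|\le J(|s|)\le C(\rho-|s|)^{-\alpha}.$$

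The expansion in (iii) at an exceptional point $\zeta$ therefore contains no exponent below $-\alpha$. Hence $|J'(s)|\le C\sum_\zeta|s-\zeta|^{-\alpha-1}+C$ in the disc. For $b\ge2$, Cauchy's formula for $J'$ on the circle of radius $\rho(1-1/b)$ gives $ba_b\le Cb^\alpha\rho^{-b}$. **q.e.d.**

We turn to the lower bound. Say that type $x$ *gains at level $r$* if $\delta_x(v_r)>1$. The next lemma shows that a loss at one level can be charged to a gain at an earlier level.

**Lemma 4.3:**

a) We have $\delta_x(v_r)\ge1$ for all $x$ and $r$. A type that gains at some level also gains at level $1$.

b) Suppose that $r\ge2$ and that $x$ does not gain at level $r$. Let $\eta=1-\delta_x(u_r)$. Either $\eta\equiv0$, or $x$ gains at a level $j<r$ for which $0\le K_r\eta\le CK_j$.

**Proof:** If $x<k_r$, then $\delta_x(u_r)=\delta_x(v_r)=1$ by (3.1). Suppose that $x\ge k_r$, and let $\eta=1-\delta_x(u_r)$. The numbers $\delta_x(h^i)$ are bounded and nonincreasing in $i$ for $i<k_r$. This proves the second assertion in (a).

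By (3.4), $K_r\eta\le c_{k_r-1}(x)$. In (3.3), the indices before $k_1$ are bounded, and those from $k_j$ to $k_{j+1}-1$ are at most $CK_j$. Grouping the terms accordingly gives

$$K_r\eta\le C+C\sum_{j<r}K_j\big[\delta_x(u_j)-\delta_x(u_r)\big].\tag{4.3}$$

Dividing by $K_r$ and letting $\epsilon\to0$ proves (a).

For (b), suppose that $\eta\not\equiv0$. Then $\eta\ge\epsilon/C$ by (4.2). Since $r\ge2$, Lemma 4.1 gives $K_r\eta\to\infty$. If $x$ does not gain at level $j$, then $\delta_x(u_j)\le1$ by (a) and (4.2). The $j$th term of the sum in (4.3) is then at most $K_j\eta=o(K_r\eta)$.

These terms and the constant can be absorbed into the left side of (4.3). At least one other term must remain. Each remaining term comes from a level $j$ at which $x$ gains, and is at most $CK_j$. Take the largest such $j$. **q.e.d.**

We now construct the submartingale. By (ii), there is a $\beta>0$ such that $u_{r,x}/v_{r,x}\ge1-\epsilon^\beta$ for all $r$ and $x$. Fix a positive integer $\ell$ with $\beta\ell\ge\alpha$, and let

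$$\lambda_r=4^{r-m-1},\qquad y_r(q)=u_r^q/v_r^q\in(0,1],\qquad\chi_r(y)=\big(\max\{y-\lambda_r,0\}\big)^\ell.$$

Define $\phi_1(q)=v_1^q$, and $\phi_r(q)=v_r^q\,\chi_r(y_r(q))$ for $r\ge2$. For a constant $\theta\in(0,1)$, let

$$\Psi(q)=\phi_1(q)+\sum_{r=2}^m\theta^r\epsilon K_r\,\phi_r(q).$$

The coefficients $\epsilon K_r$ make $\Psi(q_0)-\Psi(0)$ large. The cutoffs $\chi_r$ will make these terms harmless at the time of overflow. Write $L_x\phi(q)$ for the expected change of a function $\phi$ when type $x$ is played in the population $q$.

**Lemma 4.4:** There is a choice of $\theta$ such that, for all sufficiently small $\epsilon$, we have $L_x\Psi(q)\ge0$ for every $q$ and every type $x$ present in $q$.

**Proof:** The constants below do not depend on $q$, $\theta$ or $\epsilon$. Write $y_r=y_r(q)$.

Let $r\ge2$. Apply Jensen's inequality to $\chi_r$, under the distribution of $\xi(x)$ reweighted by $v_r^{\xi(x)}/f_x(v_r)$. This gives

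$$L_x\phi_r(q)\ge v_r^q\Big[\delta_x(v_r)\,\chi_r\Big(y_r\frac{\delta_x(u_r)}{\delta_x(v_r)}\Big)-\chi_r(y_r)\Big].\tag{4.4}$$

Suppose that $x$ gains at level $r$, with $\delta_x(v_r)=1+g$. Since the offspring are bounded, $\delta_x(u_r)/\delta_x(v_r)\ge1-C\epsilon^\beta$. If $y_r-\lambda_r$ exceeds a sufficiently large constant multiple of $\epsilon^\beta$, the bracket in (4.4) is at least $(g/2)\chi_r(y_r)$. Otherwise it is at least $-\chi_r(y_r)\ge-C\epsilon^{\beta\ell}$. Using $K_r\epsilon^{\beta\ell}\le C$ and $v_r\le v_1$, we obtain

$$\epsilon K_rL_x\phi_r(q)\ge C^{-1}\epsilon K_rv_r^q\,\mathbf 1\{y_r\ge2\lambda_r\}-C\epsilon\,v_1^q.\tag{4.5}$$

Suppose instead that $x$ does not gain at level $r$. The bracket in (4.4) is then at least $-\ell\eta\,\mathbf 1\{y_r>\lambda_r\}$, with $\eta$ as in Lemma 4.3(b). Thus either $L_x\phi_r(q)\ge0$, or $x$ gains at a level $j<r$ for which

$$\epsilon K_rL_x\phi_r(q)\ge-C\epsilon K_jv_r^q\,\mathbf 1\{y_r>\lambda_r\}.\tag{4.6}$$

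If $x$ does not gain at level $1$, it gains at no level, and every term of $L_x\Psi(q)$ is nonnegative. We may therefore assume that it gains at level $1$, so that $L_x\phi_1(q)\ge v_1^q/C$. We bound each loss in (4.6), multiplied by its weight $\theta^r$, in one of three ways.

*Case 1: $j=1$.* By Lemma 4.1, $\epsilon K_1\le C$. The loss is at most $C\theta v_1^q$.

*Case 2: $j\ge2$ and $y_j\ge2\lambda_j$.* The loss is at most $C\theta^{j+1}\epsilon K_jv_j^q$. By (4.5), level $j$ supplies a gain of at least $C^{-1}\theta^j\epsilon K_jv_j^q$. For small $\theta$, this covers all of the at most $m$ losses charged to level $j$.

*Case 3: $j\ge2$ and $y_j<2\lambda_j$.* There is a loss only if $y_r>\lambda_r\ge4\lambda_j$, and then $y_j/y_r<1/2$. Let $n$ be the number of arms in $q$ whose types $i$ satisfy $v_{j,i}>v_{r,i}$. Each of these contributes a factor of at least $1-\epsilon^\beta$ to $y_j/y_r$. Every other arm contributes a factor of at least $1$, because $u_j\ge u_r$. Hence $n\ge\epsilon^{-\beta}/2$, and

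$$v_r^q\le e^{-\epsilon^{-\beta}/C}v_j^q\le e^{-\epsilon^{-\beta}/C}v_1^q.$$

Since $K_j$ grows only polynomially in $1/\epsilon$, the loss is at most $\epsilon v_1^q$.

Adding these estimates gives $L_x\Psi(q)\ge(C^{-1}-C\theta-C\epsilon)v_1^q$. This is nonnegative for small $\theta$ and $\epsilon$. **q.e.d.**

We can now finish the proof of Theorem 2.1. Fix $\theta$ as in Lemma 4.4 and a constant $A$ with $e^{-A/(2\rho)}\le\lambda_1$. For large $B$, take $\epsilon=A/B$.

Consider a population with $|q|>B$ and a level $r\ge2$. If the types with $v_{r,i}=\rho^{w_i}$ account for a size of at least $B/2$, then

$$y_r(q)\le(s/\rho)^{B/2}\le e^{-A/(2\rho)}\le\lambda_r,$$

so $\phi_r(q)=0$. Otherwise, the types with $v_{r,i}<\rho^{w_i}$ account for a size of at least $B/2$, so $\phi_r(q)\le e^{-B/C}\rho^{|q|}$. The coefficients $\epsilon K_r$ grow only polynomially in $B$. We conclude that

$$\Psi(q)\le C\rho^{|q|}\qquad\text{whenever }|q|>B.$$

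Under an arbitrary policy, stop $\Psi(Q_t)$ when the population is empty or its size exceeds $B$. The size at overflow is at most $B+C$. The stopped process is thus a bounded nonnegative submartingale, and

$$\Psi(q_0)\le\Psi(0)+C\rho^BV_\pi(B).$$

By (3.2), $\phi_1(q_0)-\phi_1(0)>0$. For $r\ge2$, as $\epsilon\to0$,

$$\phi_r(q_0)-\phi_r(0)\to(v_r^{q_0}-1)(1-\lambda_r)^\ell>0.$$

Therefore $\Psi(q_0)-\Psi(0)\ge\epsilon K_m/C$; when $m=1$, this uses Lemma 4.1. Since $\epsilon K_m$ is of exact order $B^{\alpha-1}$, we obtain

$$V(B)\ge C^{-1}B^{\alpha-1}\rho^{-B}$$

for large $B$. As $V$ is nonincreasing, it is positive for every $B$, and the bound extends to all $B\ge1$ after a change of constant.

Summing the bound in Lemma 4.2 over $b>B$ now proves (2.2) and (4.1). Finally, (2.2) gives $V_{\pi^*}(B+D)\le C(1+D)^{\alpha-1}\rho^{-D}V(B)$ for all $B,D\ge0$. The factor multiplying $V(B)$ is at most $1$ when $D$ is large. **Q.E.D.**

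## V. DISCUSSION

The constant $C$ in (2.1) cannot be replaced by $1+o(1)$, or by any bound independent of the model. Consider types $a,b,d$ with sizes $1,1,2$, and start with one arm of type $a$. A play of $a$ produces two arms of type $a$ and one of type $b$ with probability $p<1/6$, and nothing otherwise. A play of $b$ produces one $d$, and a play of $d$ produces nothing.

Let $B\ge3$. A priority rule that puts $a$ last overflows exactly when the number of $a$'s reaches $B-1$. This has probability at most $(p/(1-p))^{B-2}$. At that moment the size is only $B$. A policy that then plays one $a$ before returning to the priority rule overflows with conditional probability at most $p+(1-p)\cdot p/(1-p)=2p$. These priority rules therefore lose a factor of at least $1/(2p)$.

Every other priority rule overflows after $\lceil B/2\rceil$ consecutive splits, and is exponentially worse. This includes Klimov's rule, which minimizes $E[\sum_t|Q_t|]$ and here uses the order $d,a,b$.

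The number $\alpha$ need not be an integer. Take three types of unit size, start with one $b$, and let

$$f_a(u)=\frac{2+u_a^2}{3},\qquad f_b(u)=\frac{2+u_au_bu_d}{3},\qquad f_d(u)=\frac{2+u_b+u_d^2}{4}.$$

For $s=2-\epsilon$, the algorithm first selects $a$, with index asymptotic to $6/\epsilon$. It then selects $d$, with index asymptotic to $8/\epsilon$. Equation (3.1) gives $h^2_d=2-\sqrt\epsilon$, and the index of $b$ is asymptotic to $12\epsilon^{-3/2}$. The optimal overflow probability is thus of exact order $\sqrt B\,2^{-B}$.

Our result also has a steady-state form. Consider a stable single-server queue with several classes, Poisson arrivals, exponential service times and Markovian feedback. After uniformization, one clock tick spent on a customer is a play with bounded offspring. An auxiliary initial type of size $1$ represents the idle period, so that each busy cycle is a subcritical branching bandit.

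For $B\ge1$, the long-run fraction of ticks at which the weighted queue length exceeds $B$ is $\sum_{b>B}a_b/E[\tau]$ under $\pi^*$. Under any nonidling policy, each cycle contains such a tick with conditional probability at least $V(B)$, so the fraction is at least $V(B)/E[\tau]$. By (4.1), *one preemptive priority rule minimizes the entire steady-state tail of the weighted queue length, to within a constant factor, among nonidling policies.*

Without feedback, the numbers $c_k(x)$ are the same for all remaining customer classes. The algorithm then ranks the classes in decreasing order of $\mu_x(1-s^{-w_x})$, where $\mu_x$ is the service rate. This is the index that appears in [AGS14], and it reduces to the $c\mu$ rule as $s\downarrow1$.

Two cases are not covered by Theorem 2.1. For unbounded offspring, as in a nonpreemptive queue with general service times, we have proved only the optimality of the decay rate (Theorem 3.2). Critical bandits, which die out but have $E[\tau]=\infty$, have not been treated.
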